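# Solving a class of nested 0-1 programming problems exactly, in almost linear time for $n^{o(1)}$ levels

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Xie and Xiong studied a concave 0-1 programming problem with $n$ items and $m$ nested levels. They solved it in $O(n^2)$ operations for $m=2$ and in $O(n^{(m^2+m)/2})$ operations in general. We give a deterministic algorithm that finds an exact optimal solution in $N^{1+o(1)}2^{O(\sqrt{\log N\log m})}$ operations, where $N=mn$ and real arithmetic, comparisons and real powers have unit cost. The bound does not depend on the numerical data, and it is $n^{1+o(1)}$ whenever $m=n^{o(1)}$. We apply it to early order commitment in multi-level supply chains.

**Keywords** 0-1 programming, strongly polynomial algorithms, submodular functions, supply chain management

**MSC(2020):** 90C09, 90C27

## 1 Introduction

Nonlinear 0-1 programming is NP-hard, so exact methods for large instances must rely on special structure. Economies of scale provide one such structure. Wang, Xie and Xiong [15] considered the problem

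$$\text{Min}\quad f(x)=\sum_{j=1}^m\Big(b_j\sum_{i=1}^n a_ix_{ji}\Big)^s-\sum_{j=1}^m\sum_{i=1}^n c_{ji}x_{ji},\tag{1}$$

$$\text{s.t.}\quad x_{1i}\le x_{2i}\le\cdots\le x_{mi}\quad(1\le i\le n),\qquad x\in\{0,1\}^{mn},$$

where $0<s<1$, all coefficients are positive, and $n$ is much larger than $m$. By ranking the items, they obtained the bounds $O(n^2)$ for $m=2$ and $O(n^{(m^2+m)/2})$ in general [15, Theorems 2.3 and 4.2].

Several general methods also bear on Problem (1). Write $N=mn$. The enumeration method of Onn and Rothblum [10] again has an exponent that grows with $m$. The objective is submodular on a distributive lattice, so the problem is in fact solvable in time polynomial in $N$ [7]. The recent randomized algorithm of Ene and Nguyen [4] minimizes a submodular function with $O(N^2\log N)$ evaluations and $N^3\log^{O(1)}N$ further operations.

Stobbe and Krause [12] gave a first-order method for sums of concave functions of weighted sums. Kolmogorov [8] and Veldt et al. [14] treated equal weights by flow methods, which require integer values, build graphs of quadratic size, or return approximations. Axiotis et al. [1] reduced decomposable submodular minimization to maximum flow for polynomially bounded integer values. Their overhead is polynomial in the largest support of a summand, which is $n$ here. We know of no earlier exact algorithm for Problem (1) whose complexity is independent of the data and almost linear in $n$.

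In this paper, we solve Problem (1) exactly and deterministically in

$$N^{1+o(1)}\,2^{O(\sqrt{\log N\log m})}\tag{2}$$

operations. This is $O(n^{1+\varepsilon}m^{O(1/\varepsilon)})$ for every fixed $\varepsilon\in(0,1)$. For $m=n^{o(1)}$ it is $n^{1+o(1)}$, almost linear in the number of coefficients. When $m$ is a fixed power of $n$, the bound is still polynomial, but the general methods may be faster.

As in [15], we count operations on real numbers and make no claim about bit complexity. Besides arithmetic and comparisons, we use powers with exponents $s$ and $1/(s-1)$. For $s=1/2$, square roots suffice.

We borrow several ideas. Fujishige and Iwata [5] treat a concave term through its slope, and our lattice arguments are in the spirit of Topkis [13]. Our approximate solver repeatedly replaces a residual function by a cut function, as in [1], using a path construction like that of Ishikawa [6]. Contracting variables on the evidence of an approximate dual solution is standard [7, 11].

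One such contraction step may remove only one variable, so repeating it gives at best a quadratic bound. Our contribution is a recursion that avoids this loss. It works on small windows of variables, and the contractions found in a window remain valid for the whole problem.

Section 2 presents the algorithm and proves (2). Section 3 treats a supply chain model, and Section 4 allows other concave costs and several families of items.

## 2 Algorithms

Assume $N\ge4$, take logarithms to base 2, and write $z^+=\max\{z,0\}$. Let $a_0=\min_i a_i$ and $\bar a=\sum_i a_i$. Let $g_j$ be the concave function on $[0,\bar a]$ that equals $(b_jt)^s$ at $t=0$ and for $t\ge a_0$, and is linear on $[0,a_0]$. Using $g_j$ in (1) does not change $f$.

Put $\gamma_j(t)=g_j(a_0)/a_0$ for $t<a_0$, and $\gamma_j(t)=sg_j(t)/t$ otherwise. This is a finite, nonincreasing supergradient of $g_j$. Define
$$h_j(\tau)=\max_{0\le t\le\bar a}\{g_j(t)-\tau t\}.$$
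The maximum is attained at $0$, $a_0$, $\bar a$ or $(\tau/(sb_j^s))^{1/(s-1)}$. Thus $g_j$, $\gamma_j$ and $h_j$ can be evaluated in constant time.

An *instance* $\mathcal I$ consists of values for some variables, a partition $V$ of the other variables into *elements*, and an acyclic digraph on $V$. Its *size* is $|V|$. A set $S\subseteq V$ is *closed* if $v\in S$ implies $u\in S$ for every arc $(u,v)$. The constraints of (1) give arcs from the element containing $x_{j+1,i}$ to the element containing $x_{ji}$.

Every element is a *piece* or an *anchor*. A piece has the form $\{x_{ji}:j\in I\}$ for one item $i$ and an interval $I$, and it meets only arcs given by (1). It therefore has at most one entering arc and one leaving arc. An anchor may be any set of variables, and further arcs may join anchors. In Problem (1) itself, each variable is a piece.

A set $S\subseteq V$ stands for the vector $x$ that equals 1 on $S$ and on the variables fixed at 1. For this vector, put
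$$A_j(S)=\sum_i a_ix_{ji},\qquad c(S)=\sum_{j,i}c_{ji}x_{ji},\qquad F(S)=f(x).$$
Let $a_{jv}$ and $c_v$ be the contributions of an element $v$ to $A_j$ and $c$. Computations use only these totals. Let $F^*$ be the minimum of $F$ over closed sets. A closed set $S$ is *$\theta$-optimal* if $F(S)\le F^*+\theta$.

For $\lambda\in\mathbb R^m$, let
$$\Psi(S,\lambda)=\sum_j\big(h_j(\lambda_j)+\lambda_jA_j(S)\big)-c(S).$$
This is convex in $\lambda$. Its minimum $F(S)$ is attained at $\lambda(S)=(\gamma_j(A_j(S)))_j$. Comparing the contributions of each element gives, for all $S,T\subseteq V$,
$$\Psi(S\cup T,\min\{\lambda,\mu\})+\Psi(S\cap T,\max\{\lambda,\mu\})\le\Psi(S,\lambda)+\Psi(T,\mu),\tag{3}$$
with minima and maxima taken coordinatewise. In particular, $F$ is submodular.

In a *pair* $(S,\lambda)$, the set $S$ is always closed. The pair is *$\eta$-stable* if
$$\Psi(T,\mu)\ge\Psi(S,\lambda)-\eta\quad\text{for all closed }T\supseteq S\text{ and all }\mu\le\lambda.$$

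Let $X$ and $X\cup Z$ be closed. The *height* of $Z$ over $X$ is
$$H(Z\mid X)=F(X\cup Z)-\min\{F(T):X\subseteq T\subseteq X\cup Z,\ T\text{ closed}\}.$$
We write $H(Z)$ when $X=\emptyset$. If $W\cap X=\emptyset$ and $X\cup W$ is closed, the *minor* $\mathcal I[X,W]$ fixes $X$ at 1 and $V\setminus(X\cup W)$ at 0.

**Lemma 2.1.** *Whenever the heights and minors involved are defined, the following hold.*

(a) *For closed $X'\supseteq X$, we have $H(Z\mid X')\le H(Z\mid X)$. Also, $H(Z\cup Z'\mid X)\le H(Z\mid X)+H(Z'\mid X\cup Z)$.*

(b) *A $\theta$-optimal set of $\mathcal I[X,W]$ has height at most $\theta$ over $X$. Conversely, a subset of $W$ of height at most $\theta$ over $X$ lies in a $\theta$-optimal set of this minor.*

(c) *Every closed set $S$ lies in a closed set $T$ such that $F(T)\le F(S)$ and $(T,\lambda(T))$ is $0$-stable.*

(d) *If $(S,\lambda)$ is $\eta$-stable, then $(S\cap W,\min\{\lambda,\lambda(X)\})$ is $(\eta+H(X))$-stable in $\mathcal I[X,W]$.*

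*Proof.* For closed $T\supseteq X$, submodularity applied to $T$ and $X\cup Z$ gives
$$F(T\cup Z)\le F(T)+H(Z\mid X).$$
Using this once and twice gives the two parts of (a). The first part of (b) is immediate. For the second, take the union with a minimizer of the minor. For (c), minimize $F$ over the closed supersets of $S$.

For (d), put $\lambda'=\min\{\lambda,\lambda(X)\}$. By (3), $\Psi(S\cup X,\lambda')\le\Psi(S,\lambda)+H(X)$. Let $\mu\le\lambda'$, and let $T$ be closed with $X\cup(S\cap W)\subseteq T\subseteq X\cup W$. Then (3) and stability give
$$\Psi(T,\mu)-\Psi(X\cup(S\cap W),\lambda')\ge\Psi(T\cup S,\mu)-\Psi(S\cup X,\lambda')\ge-\eta-H(X).\qquad\square$$

A *reduction* of $\mathcal I$ is a sequence of operations of three kinds: fixing a closed set at 1, merging a set of elements, and adding an arc between anchors. Directed cycles are merged as soon as they arise. A merged set is classified as follows.

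- If it contains an anchor, as every cycle does, it is an anchor. It keeps one of the labels of its parts, if there are any.
- If it is a path of pieces, it is a piece.
- Otherwise it becomes an anchor and must receive a *label* $(j,\tau)$ with $\tau\le\lambda_j(\emptyset)$, where $\lambda(\emptyset)$ is computed in $\mathcal I$.

Sets before and after a reduction are compared through their 0-1 vectors. The reduction is *$\eta$-valid* if, for every $\eta$-stable pair $(S,\lambda)$ of $\mathcal I$, the set $S$ remains a closed set of the reduced instance, and each anchor $v$ with label $(j,\tau)$ satisfies
$$v\in S\iff\lambda_j<\tau.\tag{4}$$
Such pairs remain $\eta$-stable. By Lemma 2.1(c), $F^*$ does not change.

An *order* $\pi$ lists the elements so that every prefix is closed. The *marginal* of an element is the increase of $F$ when it is added to the elements before it. Let $\pi(G)$ be the longest prefix whose marginals are all at most $G$.

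A *$Q$-ranking* of $(\mathcal I,\eta)$, where $\eta\ge0$, is an $\eta$-valid reduction together with an order $\pi$ of the reduced instance such that
$$\text{for every }\theta\ge\eta,\text{ every }\theta\text{-optimal set of }\mathcal I\text{ lies in }\pi(Q\theta).\tag{5}$$
By Lemma 2.1(c), it suffices to check (5) for sets of the reduced instance. Moreover,
$$\pi(G)\text{ is }NG\text{-optimal whenever }G\ge Q\eta.\tag{6}$$
Indeed, $\pi(G)$ contains a minimizer. Adding the missing elements in order costs at most $G$ each, by submodularity. Hence a ranking with $\eta=0$ yields the exact solution $\pi(0)$.

We first construct an approximate solver. It uses the result of van den Brand et al. [3] that a maximum flow in a network with $M$ arcs and polynomially bounded integer capacities can be found deterministically in time $M^{1+o(1)}$. From now on, $P\ge10N^2$ is a sufficiently large fixed power of $N$.

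**Lemma 2.2.** *Suppose an instance with $M_0$ arcs is given with an order whose marginals are at most $G$, and let $0<\Delta\le G$. In $(m|V|+M_0)N^{o(1)}\log(NG/\Delta)$ operations, one can find $P\Delta$-optimal sets $Y_0\subset\cdots\subset Y_q$ with the following properties.*

(a) *If a pair satisfies $\Psi(S,\lambda)\le F^*+\Delta$, then $S$ is the union of $Y_0$ and some of the blocks $Y_t\setminus Y_{t-1}$.*

(b) *Each block that has no anchor and is not a path of pieces has a label $(j,\tau)$ with $\tau\le\lambda_j(\emptyset)$. For the pairs in (a), the block lies in $S$ exactly when $\lambda_j<\tau$.*

*Proof.* A *dual solution* consists of numbers $\xi_{uv}\ge0$ on the arcs and affine set functions $\varphi_j$ with $\varphi_j(S)\le g_j(A_j(S))$ for all $S\subseteq V$. The coefficient $y_{jv}$ of $v$ in $\varphi_j$ is required to vanish when $a_{jv}=0$. With $\chi$ the indicator of $S$, put
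$$E(S)=\sum_j\varphi_j(S)-c(S)-\sum_{(u,v)}\xi_{uv}(\chi_u-\chi_v),\qquad L=\min_{S\subseteq V}E(S).$$
Let $\rho_j(S,\tau)=h_j(\tau)+\tau A_j(S)-\varphi_j(S)$ and $\omega_j(\tau)=\min_{S\subseteq V}\rho_j(S,\tau)\ge0$. Then
$$\Psi(S,\lambda)-L=\sum_j\rho_j(S,\lambda_j)+\sum_{(u,v)}\xi_{uv}(\chi_u-\chi_v)+(E(S)-L),\tag{7}$$
$$\rho_j(S,\tau)=\omega_j(\tau)+\sum_{v\in S}(a_{jv}\tau-y_{jv})^++\sum_{v\notin S}(y_{jv}-a_{jv}\tau)^+.\tag{8}$$
All terms are nonnegative for closed $S$, so the *gap* $F^*-L$ is nonnegative.

Initially take $\xi=0$, and let $\varphi_j$ agree with $g_j(A_j(\cdot))$ on the prefixes of the given order. Concavity makes this a dual solution. The coefficients of $E$ are the marginals, so the gap is at most $F(V)-L\le NG$.

*The network.* Given $\Gamma>0$, let $R=\{0,\epsilon,2\epsilon,4\epsilon,\ldots,\Gamma\}$, where $\Gamma/\epsilon$ is the least power of two that is at least $4mN$. Let $[z]$ be the largest member of $R$ not exceeding $z^+$.

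Fix $j$. Cut the interval $[\lambda_j(V),\lambda_j(\emptyset)]$ at every $\tau$ such that $|a_{jv}\tau-y_{jv}|\in R$ for some $v$ with $a_{jv}>0$. Number the resulting cells $[\tau_l,\tau_{l-1}]$, $1\le l\le J$, from right to left. An interval consisting of one point is one cell. Put
$$\alpha_{vl}=[a_{jv}\tau_l-y_{jv}],\qquad\beta_{vl}=[y_{jv}-a_{jv}\tau_{l-1}],\qquad\alpha_{v,J+1}=\beta_{v0}=0.$$
Let $\bar\omega_l$ be the minimum of $\omega_j$ on cell $l$. On that cell, $\omega_j=\rho_j(T,\cdot)$ for a single set $T$ obtained by thresholding the ratios $y_{jv}/a_{jv}$. The minimum is thus attained at the point nearest to $\lambda_j(T)$. Sorting and prefix sums give all the $\bar\omega_l$.

The network has a source, a sink and the nodes $V$. For each $j$, add new nodes $z_1,\ldots,z_{J-1}$, and let $z_0$ be the source and $z_J$ the sink. The *arcs of level $j$* are:

- $z_{l-1}\to z_l$ of capacity $\bar\omega_l$, and $z_l\to z_{l-1}$ of infinite capacity;
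- $v\to z_l$ of capacity $\alpha_{vl}-\alpha_{v,l+1}$;
- $z_{l-1}\to v$ of capacity $\beta_{vl}-\beta_{v,l-1}$.

For each arc $(u,v)$ of the instance, add $u\to v$ of capacity $\xi_{uv}$ and $v\to u$ of infinite capacity. If $v$ has coefficient $e_v$ in $E$, add *terminal arcs* from the source to $v$ of capacity $(-e_v)^+$ and from $v$ to the sink of capacity $e_v^+$. Omitting zero capacities leaves $M=O(m|V|\log N+M_0)$ arcs. We choose $P\ge4M+2$ for all such networks.

The source side of a finite cut specifies a closed set $S$ and, for each $j$, a cell $l$ through the nodes $z_0,\ldots,z_{l-1}$ that it contains. Level $j$ contributes
$$\bar\omega_l+\sum_{v\in S}\alpha_{vl}+\sum_{v\notin S}\beta_{vl}\tag{9}$$
to the capacity. The other arcs contribute the last two terms of (7). Comparing (8) with (9) gives two facts.

(i) A pair $(S,\lambda)$ defines a cut of capacity at most $\Psi(S,\lambda)-L$. In it, an interior node $z_l$ of level $j$ is on the source side exactly when $\lambda_j<\tau_l$. Here we use that moving $\lambda_j$ to the nearest point of $[\lambda_j(V),\lambda_j(\emptyset)]$ does not increase $\Psi$.

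(ii) Suppose a finite cut has capacity $C$, and none of the numbers $\alpha_{vl},\beta_{vl}$ that it counts equals $\Gamma$. Then $F(S)-L\le2C+\Gamma/4$. To see this, choose each $\lambda_j$ to minimize $\omega_j$ on its cell. Each positive part in (8) is at most $\epsilon$ plus twice its rounded value.

*Reducing the gap.* Take a flow of value $\phi$. Subtract from $\xi_{uv}$ the net flow from $u$ to $v$, which keeps it nonnegative. Add to $\varphi_j(S)$ the net flow leaving $S\cup\{z_0,\ldots,z_{l-1}\}$ on the arcs of level $j$.

This increment is affine in $S$, is independent of $l$ by flow conservation, and is at most (9). Choosing the cell that contains $\lambda_j(S)$ bounds it by $g_j(A_j(S))-\varphi_j(S)$. We therefore have a new dual solution. For every $S$, the value $E(S)$ grows by $\phi$ minus the flow on the terminal arcs of the cut, hence by at least $\phi-(E(S)-L)$. So $L$ grows by at least $\phi$.

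Suppose the gap is at most $\Gamma$. By (i) and (ii), the minimum cut lies between $(F^*-L)/2-\Gamma/8$ and $\Gamma$. Truncate the capacities at $\Gamma$, round them down to multiples of $\Gamma/(8M)$ by binary search, and apply [3]. At most $\Gamma/8$ is lost, so the new gap is at most $3\Gamma/4$. After $O(\log(NG/\Delta))$ rounds, the gap is at most $\Delta$.

*The sets.* Build the network once more with $\Gamma=8\Delta$. Call an arc *heavy* if its capacity exceeds $2\Delta$. By (i), no heavy arc leaves the cut of a pair in (a).

Conversely, consider a cut that no heavy arc leaves. It counts no rounded value equal to $\Gamma$, since it would then contain an arc of capacity at least $\Gamma/2$. By (ii), its set $S$ is $(4M+2)\Delta$-optimal.

In the graph of heavy arcs, start with the nodes reachable from the source. Add the remaining strong components that do not reach the sink, one at a time, in reverse topological order. Intersecting with $V$ and omitting repetitions gives the sets $Y_t$ and proves (a). An added component with no anchor and no node $z_l$ is a path of pieces. One that contains a node $z_l$ of level $j$ may be labelled $(j,\tau_l)$, by (i). This proves (b). $\square$

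The solver either shrinks the instance or shows that near-optimal sets can be reached in small steps. To state this, call a chain $Y_0\subseteq\cdots\subseteq Y_q$ of $\delta$-optimal sets a *$(\delta,k)$-guide* if

- $|Y_0|\le k$ and $|Y_t\setminus Y_{t-1}|\le\max\{k,1\}$ for all $t\ge1$;
- for each $t$, at most $k$ pieces $p\notin Y_t$ satisfy $F(Y_t\cup\{p\})<F(Y_t)-\delta$.

**Lemma 2.3.** *Let $\sigma>0$ and $G\ge2P\sigma$, and suppose $\pi(G)$ contains every $\sigma$-optimal set. Two applications of Lemma 2.2 give a $\sigma$-valid reduction with the following property. If it lowers the size by $t$, then the unreduced instance has a $(3P^2\sigma,2t)$-guide whose last set contains every $\sigma$-optimal set.*

*Proof.* Apply Lemma 2.2 to $\mathcal I[\emptyset,\pi(G)]$ with $\Delta=\sigma$. Its last set $T$ is $P\sigma$-optimal and contains every $\sigma$-optimal set.

Apply the lemma again with $\Delta=2P\sigma$, obtaining sets $Y_i$. By part (a), $T$ is the union of $Y_0$ and some blocks. Put $\delta=3P^2\sigma$. By submodularity, the sets $Y_i\cap T$ are $\delta$-optimal.

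The reduction fixes $Y_0$ and merges each block inside $T$, with its label. It also merges with its predecessor every piece $p\notin T$ such that $F(T\cup\{p\})<F(T)-\delta$. If the predecessor is absent or fixed, it fixes $p$.

Let $(S,\lambda)$ be $\sigma$-stable. By (3),
$$\Psi(S\cap T,\max\{\lambda,\lambda(T)\})\le F(T)+\sigma\le F^*+2P\sigma.$$
Hence $S$ contains $Y_0$ and splits no block inside $T$. If such a block has label $(j,\tau)$, it lies in $S$ exactly when $\max\{\lambda_j,\lambda_j(T)\}<\tau$. Lemma 2.2(b), applied to $(T,\lambda(T))$, gives $\lambda_j(T)<\tau$. This proves (4).

Suppose $S$ omits one of the selected pieces $p$, although $S\cup\{p\}$ is closed. Then $S\cup T\cup\{p\}$ is closed, and (3) gives
$$\Psi\big(S\cup T\cup\{p\},\min\{\lambda,\lambda(T\cup\{p\})\}\big)\le\Psi(S,\lambda)+F(T\cup\{p\})-F^*<\Psi(S,\lambda)-\sigma.$$
This contradicts stability, so the reduction is $\sigma$-valid.

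At most $2t$ elements are fixed or merged with others. Thus the chain $Y_i\cap T$ satisfies the size conditions of a guide. Any other piece $p\notin Y_i\cap T$ is either a later singleton block or an unselected piece outside $T$. In both cases, adding $p$ to some superset of $Y_i\cap T$ lowers $F$ by at most $\delta$. By submodularity, the same holds at $Y_i\cap T$. $\square$

Next we show that a guide can be followed by examining a small window. Fix a closed set $X$ and an integer $k\ge1$. Suppose the anchors outside $X$ lie on $w$ given *chains*, that is, sequences ordered by reachability.

A *run* is a maximal path of pieces outside $X$. An *entry* is a nonempty initial segment of a run, so there are at most $N$ entries. An entry $e$ consists of the variables $x_{ji}$, $j\in I_e$, for one item $i$ and an interval $I_e$. Put $a_e=a_i$ and $c_e=\sum_{j\in I_e}c_{ji}$.

For an anchor $v\notin X$, let $B_v$ consist of the elements outside $X$ that reach $v$, including $v$. Let $W_0$ be the union of the sets $B_v$ with $|B_v|\le5k$. These sets are nested along each chain, so $|W_0|\le5wk$.

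For $\theta\ge0$ and each interval $I$, list the entries with $I_e=I$ by decreasing $(c_e-\theta)/a_e$. Break ties by decreasing $a_e$, and then by item index. The *window* $W(\theta)$ is the union of $W_0$ and those entries $e$, among the first $9k$ of each list, for which $X\cup W_0\cup e$ is closed. Thus
$$|W(\theta)|\le(5w+9m^3)k.\tag{10}$$

Call a subset of $V\setminus X$ *long* if it has at least $k$ elements, and *short* otherwise. Let $U$ be closed in $\mathcal I[X,W(\theta)]$. An entry $e$ is *eligible* if $X\cup U\cup e$ is closed and $H(e\mid X\cup U)\le2N\theta$. Obtain $\operatorname{ext}_\theta(U)$ by adding eligible entries to $U$, in a fixed order, until the set is long or none remain. By Lemma 2.1(a),
$$H(\operatorname{ext}_\theta(U)\mid X)\le H(U\mid X)+2N^2\theta.\tag{11}$$

**Lemma 2.4.** *Suppose $U$ contains every $2N\theta$-optimal set of $\mathcal I[X,W(\theta)]$, and $Z=\operatorname{ext}_\theta(U)$ is short. Then every $(\delta,4k)$-guide of $\mathcal I$ with $N\delta\le\theta$ lies in $X\cup Z$.*

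*Proof.* Let $Y$ be the last set of the guide with $|Y\setminus X|\le5k$. It suffices to prove $Y\setminus X\subseteq Z$. In that case a next set would have fewer than $5k$ elements outside $X$, so $Y$ ends the guide.

Let $B$ be the union of $B_v$ over the anchors $v\in Y\setminus X$. Then $B\subseteq W_0\cap Y$. A run that meets $B$ lies in $B$, because each piece has at most one leaving arc. Hence $Y\setminus(X\cup B)$ is the union of a family $\mathcal E$ of entries from distinct runs. For each $e\in\mathcal E$, the set $X\cup B\cup e$ is closed, and no arc goes from $e$ to $Y\setminus e$.

For an entry or piece $e$, define
$$\operatorname{gain}(e)=c_e-a_e\sum_{j\in I_e}\lambda_j(Y).$$
Call an entry *essential* if its gain exceeds $\theta$. The essential entries form an initial part of each list, and the entries of one list are disjoint. At most $5k$ of them meet $Y$. Each of the others contains a piece $p\notin Y$ with gain greater than $\theta/N\ge\delta$, and then
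$$F(Y\cup\{p\})\le\Psi(Y\cup\{p\},\lambda(Y))<F(Y)-\delta.$$
There are at most $4k$ such pieces. So each list has at most $9k$ essential entries, and all essential members of $\mathcal E$ lie in $W(\theta)$.

Deleting any inessential members of $\mathcal E$ from $Y$ leaves a closed set $T$ with
$$F(T)\le\Psi(T,\lambda(Y))\le F(Y)+N\theta\le F^*+2N\theta.$$
In particular, $H(T)\le2N\theta$. Let $Y'$ result from deleting all of them. Then $Y'\setminus X\subseteq W(\theta)$ and $H(Y'\mid X)\le2N\theta$. Lemma 2.1(b) gives $Y'\setminus X\subseteq U$.

For each deleted entry $e$, the set $Y'\cup e$ is closed and has height at most $2N\theta$. By Lemma 2.1(a), $e$ is eligible. Since $Z$ is short, it contains every eligible entry. Thus $Y\setminus X\subseteq Z$. $\square$

We can now define the recursion. Put
$$D=\Big\lceil\sqrt{\log N/\log(m\log N)}\Big\rceil,\qquad r=\lceil N^{1/D}\rceil,\qquad\kappa=5mD+10m^3,$$
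$$Q_0=P^3,\qquad Q_d=P^7Q_{d-1}^2.$$
For $0\le d\le D$, the procedure $\operatorname{Rank}_d(\mathcal I,\eta)$ receives an instance of size at most $\kappa r^{d+1}$. Its anchors are unlabelled and lie on at most $m(D-d)$ given chains. The procedure will return a $Q_d$-ranking.

**Sub-Algorithm 2.1** ($\operatorname{Rank}_0$).

Step 1: Build an order $\pi$ by repeatedly appending an element of least marginal among those whose predecessors are already listed.

Step 2: Let $G_1<\cdots<G_q$ be the marginals that exceed $P^3\eta$ and all earlier marginals. For $i=q,\ldots,1$, use Lemma 2.3 with $\sigma=G_i/P^3$ and $G=G_i$. If the reduction lowers the size, apply it and go to Step 1.

Step 3: Output the accumulated reduction and $\pi$.

For $d\ge1$, write $k=r^d$ and $Q'=Q_{d-1}$. The procedure grows a closed set $X$ by *moves* and keeps a nondecreasing *threshold* $\ell$. A *probe* at $\theta\ge\ell$ runs $\operatorname{Rank}_{d-1}(\mathcal I[X,W(\theta)],P^2\ell)$ on a copy of the window. From the resulting order $\pi_\theta$, it forms
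$$Z(\theta)=\operatorname{ext}_\theta\big(\pi_\theta(Q'P^2\theta)\big).$$
Sets of the reduced window are read as subsets of $W(\theta)$, including the elements fixed by the probe.

**Sub-Algorithm 2.2** (choosing a move).

Input: $X$ and $\ell$, with $|V\setminus X|>\kappa k$.

Step 1: Probe at $\ell$. If $\ell=0$, let $U=\pi_0(0)$. Otherwise, apply Lemma 2.2 with $\Delta=2N\ell$ to the prefix $\pi_\ell(Q'P^2\ell)$ of the reduced window, and let $U$ be its last set. Put $Z_0=\operatorname{ext}_\ell(U)$. If $Z_0$ is long, output $Z=Z_0$ and $\ell'=\ell$, and stop.

Step 2: If $Z(\ell)$ is long, put $\theta^-=\theta^+=\ell$ and $Z^-=Z_0$. Otherwise, use the search in Lemma 2.5 to find $\ell\le\theta^-<\theta^+\le2\theta^-$ such that $Z^-=Z(\theta^-)$ is short and $Z(\theta^+)$ is long.

Step 3: Output $Z=Z^-\cup Z(\theta^+)$ and $\ell'=Q'P^2\theta^-$. Call this move a *raise* with parameter $\sigma=\theta^-/P^3$.

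To *adopt* a reduction of a minor means to copy its merges and labels, and to fix its fixed elements together with all elements that reach them.

**Algorithm 2.1** ($\operatorname{Rank}_d$ for $d\ge1$).

Step 1: Begin a *pass* with $X=\emptyset$, an empty list $\pi$, and $\ell=P^3\eta$. Whenever the size has fallen by $k$ or more during the pass, return to this step with the current instance.

Step 2: For each $j$, sort the anchors outside $X$ with labels $(j,\tau)$ by decreasing $\tau$, and add an arc from each to the next. If $|V\setminus X|\le\kappa k$, choose $Z=V\setminus X$ as the *last move*. Otherwise run Sub-Algorithm 2.2. If one of its probes lowers the size of its window by at least $r^{d-1}$, interrupt it, adopt that reduction, and repeat Step 2. The reductions of other probes are not adopted.

Step 3: Call $\operatorname{Rank}_{d-1}(\mathcal I[X,Z],P^2\ell)$. Adopt its reduction, append its order to $\pi$, and replace $X$ by $X\cup Z$. Unless this was the last move, set $\ell=\ell'$ and go to Step 2.

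Step 4: Let $\sigma_1,\ldots,\sigma_q$ be the parameters of the raises of this pass. For $i=q,\ldots,1$, use Lemma 2.3 with $\sigma=\sigma_i$ and $G=Q_d\sigma_i$. If the reduction lowers the size by at least $k$, apply it and go to Step 1. Otherwise discard it.

Step 5: Output the accumulated reduction and $\pi$.

After the sorting in Step 2, the anchors outside $X$ lie on the input chains and at most $m$ further chains. By (10), every window and every move has size at most $\kappa k$. The recursive calls therefore have admissible inputs.

**Lemma 2.5.** *Suppose $\operatorname{Rank}_{d-1}$ returns $Q'$-rankings. Then Sub-Algorithm 2.2 needs $O(\log^3N)$ probes, and its output $Z$ is long with $H(Z\mid X)\le4NP\ell'$. For a raise, $\sigma>0$, and every $(3P^2\sigma,4k)$-guide lies in $X\cup Z$.*

*Proof.* By (5), Lemma 2.1(c) and Lemma 2.2, the set $U$ in Step 1 is $2NP\ell$-optimal in the window and contains all its $2N\ell$-optimal sets. For $\ell=0$, this follows from (5) and (6). Likewise, $\pi_\theta(Q'P^2\theta)$ contains all $2N\theta$-optimal sets of its window. Thus Lemma 2.4 applies to $Z_0$ and to each $Z(\theta)$ whenever they are short. Also, (6) and (11) give
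$$H(Z_0\mid X)\le4NP\ell,\qquad H(Z(\theta)\mid X)\le2NQ'P^2\theta.$$
For a raise, Lemma 2.1(a) now gives $H(Z\mid X)\le6N\ell'\le4NP\ell'$. Since $3NP^2\sigma\le\theta^-$, Lemma 2.4 applied to $Z^-$ proves the statement about guides.

Step 2 uses the parametric search of Megiddo [9]. The set $Z(\theta)$ is determined by $O(\log^2N)$ successive batches of at most $N$ comparisons:

- the layers of Batcher's sorting network [2], of depth $O(\log^2N)$, run on all lists at once, which determine $W(\theta)$ and hence $\pi_\theta$;
- the comparisons of the marginals of $\pi_\theta$ with $Q'P^2\theta$;
- the comparisons of the heights of entries with $2N\theta$.

Each comparison is between affine functions of $\theta$. By the tie rules, its outcome is right-continuous in $\theta$.

Maintain an interval $[\theta_1,\theta_2)$, initially $[\ell,\infty)$, such that $Z(\theta_1)$ is short, and $Z(\theta_2)$ is long if $\theta_2$ is finite. For each batch, do a binary search among the points at which an outcome changes. After $O(\log N)$ probes, none of these points is interior to the interval. No monotonicity of $Z(\theta)$ is needed.

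At the end, $Z(\theta)$ is constant, and hence short, on the interval. For large $\delta$, the prefixes of any order form a $(\delta,4k)$-guide ending at $V$. Since $V\setminus X$ is long, Lemma 2.4 shows that $Z(\theta)$ is long for all large $\theta$. So $\theta_2$ is finite, and we take $\theta^+=\theta_2$ and $\theta^-=\max\{\theta_1,\theta_2/2\}>0$.

Finally, if $\ell=0$ then $Z_0=Z(0)$. The first case of Step 2 therefore occurs only for $\ell>0$, and $\sigma>0$ there as well. $\square$

**Lemma 2.6.** *For $0\le d\le D$, $\operatorname{Rank}_d(\mathcal I,\eta)$ returns a $Q_d$-ranking.*

*Proof.* We use induction on $d$. Every restart or interruption lowers the size, and every move except the last is long. So only the correctness of the output needs proof.

Let $d=0$, and put $G_0=P^3\eta$. The prefix $\pi(G_q)$ is all of $V$. Suppose $\pi(G_i)$ contains all $G_i/P^3$-optimal sets. Then Lemma 2.3 applies, and its reduction is $\eta$-valid.

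If this reduction does not lower the size, there is a guide that starts at $\emptyset$ and adds single elements, each costing at most $3G_i/P<G_i$. This guide stays in $\pi(G_{i-1})$. Otherwise its first element outside that prefix could have been appended there with marginal less than $G_i$, contrary to Step 1. Hence all $G_i/P^3$-optimal sets lie in $\pi(G_{i-1})$. Downward induction on $i$ justifies every use of Lemma 2.3 and gives (5) with $Q=P^3$.

Now let $d\ge1$.

*Invariants of a pass.* We claim that the accumulated reduction is $\eta$-valid. We also claim that, after $\nu$ moves other than the last,
$$H(X)\le4\nu NP\ell,\qquad\text{and all marginals in }\pi\text{ are at most }Q'P^2\ell.\tag{12}$$

The arcs added in Step 2 are valid by (4). Since $\nu\le N$ and $\eta\le\ell$, (12) implies $\eta+H(X)\le P^2\ell$. Lemma 2.1(d) then shows that adopted merges and fixings are valid. An adopted label has $\tau\le\lambda_j(X)\le\lambda_j(\emptyset)$, so
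$$\min\{\lambda_j,\lambda_j(X)\}<\tau\iff\lambda_j<\tau.$$
Thus (4) is preserved too. The reductions of Step 4 are valid because $\sigma_i\ge\eta$, provided Lemma 2.3 applies there, which we check below.

In Steps 2 and 3, no element already in $X$ is merged or receives a new entering arc. Fixing a closed set deletes its elements from $\pi$. It increases neither the remaining marginals nor $H(X)$, by submodularity and Lemma 2.1(a).

By Lemma 2.5, a move other than the last increases $H(X)$ by at most $4NP\ell'$. The same bound shows that $Z$ is $P^2\ell'$-optimal in $\mathcal I[X,Z]$. Hence (5) for the recursive call bounds all appended marginals by $Q'P^2\ell'$. This proves (12).

*A prefix bound.* Consider a pass that reaches Step 4, and one of its moves $Z$, made from $X$ at threshold $\ell$. Every $\theta$-optimal set $S$ of the instance at Step 4 satisfies
$$S\subseteq X\cup Z\quad\Longrightarrow\quad S\subseteq\pi\big(Q'\max\{\theta,P^2\ell\}\big).\tag{13}$$
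Here $X\cup Z$ denotes its 0-1 vector at the time of the move. Indeed, $S$ was also $\theta$-optimal at that time. By Lemma 2.1(a) and (b), $S\setminus X$ lies in a $\theta$-optimal set of $\mathcal I[X,Z]$. Now use (5) for the call in Step 3, together with (12). Later fixings only lower marginals.

*Induction over the raises.* Put $\sigma_0=\eta$ and $\sigma_{q+1}=\infty$, so that $\sigma_0\le\cdots\le\sigma_{q+1}$. Let $T_i$ be the set $X\cup Z$ of the $i$th raise, and let $T_{q+1}$ be that of the last move. We show, for $i=q+1,\ldots,1$, that $T_i$ contains all $\sigma_i$-optimal sets of the instance at Step 4. This is trivial for $i=q+1$.

Assume it for $i+1$, where $i\ge0$. The threshold just before the corresponding move is at most $Q'P^5\sigma_i$. By (13),
$$\text{for }\sigma_i\le\theta\le\sigma_{i+1},\text{ every }\theta\text{-optimal set lies in }\pi(Q_d\theta).\tag{14}$$
If $i\ge1$, Lemma 2.3 is therefore applicable at $\sigma_i$. If its reduction is discarded, there is a $(3P^2\sigma_i,2k)$-guide whose last set contains all $\sigma_i$-optimal sets.

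Read this guide in the instance at the time of the $i$th raise. The size has fallen by less than $k$ since then. So the first set and each difference gain fewer than $k$ elements, and fewer than $2k$ pieces have been fixed or merged. The chain is thus a $(3P^2\sigma_i,4k)$-guide of that instance. By Lemma 2.5, it lies in $T_i$, which completes the induction.

If Step 5 is reached, (14) holds for $0\le i\le q$. This is (5). $\square$

**Theorem 2.1.** *Apply Algorithm 2.1 to Problem (1) with $d=D$ and $\eta=0$. Then $\pi(0)$ is an optimal solution. With real arithmetic, comparisons and real powers at unit cost, the complexity is*
$$N^{1+o(1)}\,2^{O(\sqrt{\log N\log m})},\qquad N=mn,$$
*uniformly in $s$ and the coefficients. In particular, it is $n^{1+o(1)}$ when $m=n^{o(1)}$.*

*Proof.* Optimality follows from Lemma 2.6 and (6). We show that a call of $\operatorname{Rank}_d$ that lowers the size by $t$ costs at most $C_d(1+t/r^d)$, for a suitable $C_d$. For Sub-Algorithm 2.1, we may take $C_0=(\kappa r)^{O(1)}N^{o(1)}$.

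Let $d\ge1$. There are at most $1+t/k$ passes, each with at most $\kappa r+1$ moves. There are at most $rt/k$ interruptions. Thus Step 2 and Lemma 2.3 are each used $O(\kappa r)(1+t/k)$ times. By Lemma 2.5, there are $O(\kappa r\log^3N)(1+t/k)$ recursive calls.

A call whose reduction is not adopted costs at most $2C_{d-1}$. The adopted reductions lower the size by at most $t$ in total. Beyond $C_{d-1}$ for each call, they therefore cost at most $C_{d-1}rt/k$.

To bound the other work, we keep the graphs sparse. Before a recursive call, join consecutive anchors of each chain in the minor. Among the arcs entering an anchor from one chain, retain only the one with the latest tail. This preserves reachability and leaves $O(mD)$ arcs per element.

Within a call, Step 2 is executed $O(\kappa^2r^2)$ times, and each execution adds at most $|V|$ arcs. The graph therefore always has $r^d(\kappa r)^{O(1)}$ arcs.

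The set $W_0$ is found by binary search along each chain, with one graph search per test. The rest of a window needs only sorting, and the height of an entry takes $O(m^2)$ operations. Finally, $\log Q_d=O(2^d\log N)$. So the work accompanying one recursive call, or one use of Lemma 2.2, is at most
$$E_d=2^dr^d(\kappa r)^{O(1)}N^{o(1)}.$$

We may consequently take $C_d=O(\kappa r\log^3N)(C_{d-1}+E_d)$. Since $r\le2N^{1/D}$ and $\kappa=O(m^3\log N)$, the total cost is at most
$$C_D(1+\kappa r)\le N^{1+o(1)+O(1/D)}(m\log N)^{O(D)}.$$
For our choice of $D$, both $(\log N)/D$ and $D\log(m\log N)$ are
$$O\big(\sqrt{\log N\log(m\log N)}\big)=O\big(\sqrt{\log N\log m}\big)+o(\log N).$$
This gives the stated bound. $\square$

## 3 An application

Under early order commitment, retailers order ahead of need. This reduces the uncertainty upstream and increases their own. Wang et al. [15] reduced the model with two upstream stages to Problem (1), and remarked that longer supply chains can be treated likewise. We write out that reduction.

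Number the upstream stages $1,\ldots,m$, starting next to the retailers. Stage $j$ has lead time $L_j\ge0$ and cost parameter $p_j>0$. Put $T_0=0$ and $T_j=T_{j-1}+L_j+1$. Retailer $i$ has lead time $l_i\ge0$, cost parameter $q_i>0$ and demand variance $\sigma_i^2>0$, and it orders $t_i\in[0,T_m]$ periods early. The total cost is
$$SC(t)=\sum_{j=1}^mp_j\sqrt{\sum_{i=1}^n\sigma_i^2\min\{L_j+1,(T_j-t_i)^+\}}+\sum_{i=1}^nq_i\sigma_i\sqrt{l_i+t_i+1}.\tag{15}$$
For $m=2$, this is Equation (7) of [15].

**Proposition 3.1.** *A minimizer of (15) can be found within the bound (2), counting arithmetic operations, comparisons and square roots.*

*Proof.* With the other coordinates fixed, $SC$ is concave in $t_i$ on each interval $[T_{j-1},T_j]$. Some minimizer therefore has all $t_i\in\{T_0,\ldots,T_m\}$. Setting $x_{ji}=1$ exactly when $t_i<T_j$ identifies these choices with the feasible solutions of (1). Up to a constant, $SC$ becomes $f$ with $s=1/2$ and
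$$a_i=\sigma_i^2,\qquad b_j=p_j^2(L_j+1),\qquad c_{ji}=q_i\sigma_i\Big(\sqrt{l_i+T_j+1}-\sqrt{l_i+T_{j-1}+1}\Big).$$
Theorem 2.1 now applies. $\square$

## 4 Extension

The algorithm depends little on the particular form of the costs. Divide the items into $K\le n$ families, and let $\psi(i)$ be the family of item $i$. Under the constraints of (1), consider
$$\text{Min}\quad\sum_{j=1}^m g_j\Big(\sum_{i=1}^n b_{j,\psi(i)}a_ix_{ji}\Big)-\sum_{j=1}^m\sum_{i=1}^n c_{ji}x_{ji}.\tag{16}$$
Here $a_i>0$, $b_{j,\psi(i)}\ge0$, the $c_{ji}$ are arbitrary real numbers, and $g_j$ is concave on $[0,\sum_i b_{j,\psi(i)}a_i]$.

**Theorem 4.1.** *Suppose that $g_j$, a finite nonincreasing supergradient $\gamma_j$ on its whole domain, and $h_j(\tau)=\max_t\{g_j(t)-\tau t\}$ can each be evaluated in constant time. Then Problem (16) can be solved exactly and deterministically in $N^{1+o(1)}2^{O(\sqrt{\log N\log(mK)})}$ real operations.*

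*Proof.* Let $A_j(S)$ be the argument of $g_j$ in (16). Lemmas 2.1–2.3 use only the three evaluations and the nonnegativity of the weights $a_{jv}$.

In the definition of a window, keep one list for each interval and family. An entry $e$ of item $i$ now has gain
$$c_e-a_i\sum_{j\in I_e}b_{j,\psi(i)}\lambda_j(Y).$$
The sum is the same for all entries of one list. Essential entries thus still come first when the list is sorted by decreasing $(c_e-\theta)/a_i$, and the proof of Lemma 2.4 is unchanged.

The bound (10) becomes $(5w+9Km^3)k$. Take $\kappa=5mD+10Km^3$, and replace $m$ by $mK$ in the definition of $D$. The proofs of Lemmas 2.5 and 2.6 and of Theorem 2.1 then give the result. $\square$

Under these assumptions, the complexity remains $n^{1+o(1)}$ as long as both the number of levels and the number of families are $n^{o(1)}$.

## References

1. Axiotis K, Karczmarz A, Mukherjee A, et al. Decomposable submodular function minimization via maximum flow. In: Proc ICML, 2021. arXiv:2103.03868
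2. Batcher K E. Sorting networks and their applications. In: Proc AFIPS Spring Joint Computer Conference, 1968, 307–314
3. van den Brand J, Chen L, Kyng R, et al. A deterministic almost-linear time algorithm for minimum-cost flow. In: Proc FOCS, 2023. arXiv:2309.16629
4. Ene A, Nguyen H L. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026
5. Fujishige S, Iwata S. Minimizing a submodular function arising from a concave function. Discrete Appl Math, 1999, 92: 211–215
6. Ishikawa H. Exact optimization for Markov random fields with convex priors. IEEE Trans Pattern Anal Mach Intell, 2003, 25: 1333–1336
7. Iwata S, Fleischer L, Fujishige S. A combinatorial strongly polynomial algorithm for minimizing submodular functions. J ACM, 2001, 48: 761–777
8. Kolmogorov V. Minimizing a sum of submodular functions. Discrete Appl Math, 2012, 160: 2246–2258
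9. Megiddo N. Applying parallel computation algorithms in the design of serial algorithms. J ACM, 1983, 30: 852–865
10. Onn S, Rothblum U G. Convex combinatorial optimization. Discrete Comput Geom, 2004, 32: 549–566
11. Orlin J B. Max flows in $O(nm)$ time, or better. In: Proc STOC, 2013, 765–774
12. Stobbe P, Krause A. Efficient minimization of decomposable submodular functions. In: Proc NIPS, 2010. arXiv:1010.5511
13. Topkis D M. Minimizing a submodular function on a lattice. Oper Res, 1978, 26: 305–321
14. Veldt N, Benson A R, Kleinberg J. Approximate decomposable submodular function minimization for cardinality-based components. In: Proc NeurIPS, 2021. arXiv:2110.14859
15. Wang M, Xie J X, Xiong H C. A class of polynomially solvable 0-1 programming problems and an application. Sci China Math, 2011, 54: 623–632
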